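# Anonymity and Parity in Surveys with Finitely Many Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert and Shoham gave an anonymous, budget-balanced payment scheme whose only Nash equilibrium has every agent draw her report from a prescribed density. We ask whether this can be done when the possible reports are finite in number. For any number $n\ge2$ of agents, it can if and only if the support of the prescribed distribution has odd size. Indeed, whenever a finite symmetric $n$-player game has a unique equilibrium, that equilibrium uses an odd number of strategies. We then determine how much anonymity must be given up: for schemes invariant under a given group of permutations of the agents, even supports are excluded exactly when the group is doubly transitive. We derive the consequences for surveys with trusted individuals, when the respondents know the population distribution and the surveyor does not.

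## 1 Introduction

Most questionnaires offer a short list of answers: yes or no, one to five stars, a grade out of ten. A surveyor who pays for these answers would like every equilibrium to produce a representative sample, and would also like to treat all respondents alike. In this paper we show that whether she can do both depends on the parity of the number of answers.

Lambert and Shoham [1] consider opinions that have a positive density on an interval. Their surveys are built on a *random generator mechanism*, which they picture as a race between lazy hikers. Given a density, this mechanism is anonymous and budget-balanced, and in its only equilibrium each agent samples from that density. It is natural to ask for the discrete counterpart. Can anonymous payments leave a group of people no equilibrium other than each rolling a fair die?

For two agents much is known. Without symmetry, a pair of mixed strategies is the unique equilibrium of some finite game exactly when the two supports have the same size (Kreps [2]). In a symmetric zero-sum game, a unique optimal strategy has odd support, because skew-symmetric matrices have even rank. This goes back to Kaplansky [3]; see Brandl [4, Lemma 2]. The work closest to ours is that of Brandl and Brandt [5, Lemma 3], who use index theory to drop the zero-sum assumption. They prove oddness for symmetric two-player games whose unique equilibrium is completely mixed, and for those in which every symmetric subgame has a unique equilibrium. They rely on the fact that a unique equilibrium of a two-player game is *quasi-strict*, meaning that it uses every best reply (Jansen [6], Norde [7]).

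With three or more agents these tools are missing. The equilibrium conditions are no longer linear. A unique equilibrium need not be quasi-strict, and uniqueness need not survive small changes of the payoffs, even in a cyclically symmetric game (Viossat [8], with an example due to Solan). Kreps [9] treats completely mixed unique equilibria of $n$-player games, but imposes no symmetry. With two actions, a symmetric game always has a pure equilibrium (Cheng et al. [10]), whereas three players arranged in a cycle can be made to toss fair coins (Jordan [11]).

We settle the question for every number of agents, every group of symmetries among them, and every finitely supported target. Under full anonymity and with finitely many reports, a five-sided die can be generated and a six-sided die cannot. It does not help to add agents, to give up budget balance, or to offer extra reports that are never made. The obstruction is present exactly when the symmetries can carry any ordered pair of distinct agents to any other. For all other groups we construct budget-balanced mechanisms. We also show that in a finite symmetric game a unique equilibrium is always quasi-strict, and that its uniqueness is robust. For the negative results we divide the agents into two camps and count indices, a device that Hefti [12] used for pure equilibria of smooth symmetric games.

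Section 2 sets out the model. Section 3 characterizes the distributions that can be generated, and Section 4 applies the characterization to surveys. Section 5 lists open questions.

## 2 Model

There are $n\ge2$ risk-neutral agents. A *finite mechanism* consists of finite sets of reports $R_1,\dots,R_n$ and a payment function $\Pi:R_1\times\dots\times R_n\to\mathbb R^n$. It runs as follows.

Step 1. The agents simultaneously choose reports $r_i\in R_i$.

Step 2. Agent $i$ receives $\Pi_i(r_1,\dots,r_n)$.

Let $\Gamma$ be a group of permutations of the agents. It is *transitive* if it can send any agent to any other, and *doubly transitive* if it can send any ordered pair of distinct agents to any other such pair. A *target* is a profile $p=(p_1,\dots,p_n)$ of finitely supported distributions with $p_{\gamma(i)}=p_i$ for all $\gamma\in\Gamma$. We consider three properties.

**Budget-balance.** $\sum_i\Pi_i(r)=0$ for all reports $r$.

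**$\Gamma$-anonymity.** For all $\gamma\in\Gamma$, all $i$ and all $r$, we have $R_{\gamma(i)}=R_i$ and
$$\Pi_{\gamma(i)}(r_{\gamma^{-1}(1)},\dots,r_{\gamma^{-1}(n)})=\Pi_i(r_1,\dots,r_n).$$
When $\Gamma$ contains all permutations, the mechanism is *anonymous*. An anonymous mechanism is the same thing as a symmetric game.

**Generation.** The mechanism *generates* $p$ if $p$ is its only Nash equilibrium in mixed strategies.

The set $R_i$ may be larger than the support of $p_i$. We call its other elements *spare reports*.

Let $\Delta_i$ be the simplex of distributions on $R_i$, let $e_a$ be the point mass at $a$, and let $T_i\subset\mathbb R^{R_i}$ be the space of vectors whose coordinates sum to zero. We omit the subscripts when all report sets coincide. For a mixed profile $x$, the vector $w_i(x)\in\mathbb R^{R_i}$ lists the expected payment of each report of agent $i$. It does not depend on $x_i$ and is affine in each other $x_j$. The profile $x$ is an equilibrium when
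$$\langle w_i(x),\,y_i-x_i\rangle\le0\qquad\text{for all $i$ and all }y_i\in\Delta_i. \tag{1}$$
A profile is *symmetric* if it has the form $q^n=(q,\dots,q)$. It is *completely mixed* if every agent gives positive probability to each of her reports.

## 3 Generating discrete random values

This section proves the following characterization.

**Theorem 1.** *Let $\Gamma$ be a group of permutations of $n\ge2$ agents and let $p$ be a target. Some finite $\Gamma$-anonymous mechanism generates $p$ if and only if neither of the following holds:*

1. *$\Gamma$ is doubly transitive, and the common support of the $p_i$ has even size.*
2. *$n=2$, and the supports of $p_1$ and $p_2$ have different sizes.*

*When such a mechanism exists, it can be taken budget-balanced, with payments in $[-1,1]$.*

The second exception is the one found by Kreps [2]. Sections 3.1 and 3.2 treat doubly transitive groups, and Section 3.3 treats the other transitive groups. Intransitive groups are handled in the appendix. The bound on payments is obtained by rescaling.

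### 3.1 The race on a staircase

Let $q$ have full support on $R=\{1,\dots,m\}$, and let $F^\circ(a)=\sum_{b<a}q(b)+q(a)/2$. Substituting $F^\circ$ for the distribution function in the mechanism of [1] gives the *staircase mechanism*:
$$\Pi_i(r)=\frac1{n-1}\sum_{j\ne i}\Big[\operatorname{sgn}(r_j-r_i)+2F^\circ(r_i)-2F^\circ(r_j)\Big]. \tag{2}$$

**Proposition 1.** *The staircase mechanism is anonymous and budget-balanced. It generates $q^n$ if $m$ is odd, and has a continuum of equilibria if $m$ is even.*

*Proof.* Let $\Omega$ be the skew-symmetric matrix with entries $\Omega_{ab}=\operatorname{sgn}(b-a)$. Since $(\Omega q)_a=1-2F^\circ(a)$, the bracket in (2) equals $\langle e_{r_i}-q,\Omega(e_{r_j}-q)\rangle$. Anonymity and budget-balance follow.

Let $x$ be an equilibrium and put $\delta_j=x_j-q$. An agent who plays $q$ earns zero whatever the others do. By budget-balance every agent therefore earns exactly zero at $x$, so $q$ is a best reply. As $q$ has full support, $\Omega\sum_{j\ne i}\delta_j$ is a constant vector for each $i$. Hence so is each $\Omega\delta_j$. Conversely, if each $\Omega\delta_j$ is constant, all agents are indifferent and $x$ is an equilibrium.

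Now $(\Omega v)_a-(\Omega v)_{a+1}=v_a+v_{a+1}$. Thus $\Omega v$ is constant exactly when $v$ is a multiple of $(1,-1,1,\dots)$. This vector belongs to $T$ if and only if $m$ is even. ∎

### 3.2 The parity obstruction

The failure for even $m$ is shared by every finite anonymous mechanism. The next theorem does not assume budget-balance.

**Theorem 2.** *Consider a finite $\Gamma$-anonymous mechanism for $n\ge2$ agents, where $\Gamma$ is doubly transitive.*

1. *If it has a unique equilibrium, that equilibrium is symmetric and quasi-strict, and its support has odd size. Moreover, every mechanism with the same reports and sufficiently close payments, anonymous or not, has a unique equilibrium.*
2. *If the number of reports is even, some equilibrium is not completely mixed.*
3. *If the mechanism is anonymous and no symmetric equilibrium has support of odd size, there are at least $2^{n-1}$ equilibria.*

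We use the fixed point index [13]. If $\Phi$ is a continuous map of a polytope into itself, each isolated fixed point $\xi$ has an integer index, with the following properties.

- **(I1)** If there are finitely many fixed points, their indices sum to $1$.
- **(I2)** If $\xi$ has nonzero index and $U$ is a neighborhood of $\xi$, every continuous self-map uniformly close enough to $\Phi$ has a fixed point in $U$.
- **(I3)** Suppose that $\xi$ is in the relative interior of a face, and that $\Phi$ sends a neighborhood of $\xi$ into that face. Suppose also that the restriction of $\Phi$ to the face is smooth near $\xi$, with derivative $\Phi'$ at $\xi$, and that $I-\Phi'$ is invertible. Then the index is the sign of $\det(I-\Phi')$. It is $1$ if the face is a point.

A *split* is a partition of the agents into two camps, of sizes $n_1,n_2\ge1$, that are the orbits of a subgroup of $\Gamma$. By double transitivity, separating agent 1 from the rest is a split. Under full anonymity every partition into two camps is a split.

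If one camp plays $y$ and the other plays $y'$, all members of a camp face the same vector of expected payments. Let $W(y,y')$ be the pair of these vectors, and define
$$\Phi(y,y')=\operatorname{proj}_{\Delta\times\Delta}\big((y,y')+W(y,y')\big),$$
where $\operatorname{proj}$ is the nearest-point projection. By (1), the fixed points of $\Phi$ are the equilibria that are constant on each camp.

Write $[y,q]$ for the profile in which agent 1 plays $y$ and all others play $q$. Call a symmetric equilibrium $q^n$ *rigid* if $[y,q]$ is an equilibrium only for $y=q$. The main step is that the index of a rigid equilibrium can be computed with no genericity assumption.

**Lemma 1.** *Under the hypotheses of Theorem 2, let $q^n$ be a rigid equilibrium with support $S$. Then it is an isolated equilibrium. For every split, its index is $(-1)^{|S|-1}$ if it is quasi-strict, and $0$ otherwise.*

*Proof.* Let $\bar w=w_i(q^n)$, and let $B\supseteq S$ be the set of best replies. If a single agent $j$ moves from $q$ to $q+v$, the vector of another agent $i$ becomes exactly $\bar w+Av$, for a linear map $A:T\to\mathbb R^R$. By double transitivity, $A$ does not depend on $(i,j)$. For a general profile $x=q^n+\delta$, we therefore have
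$$w_i(x)=\bar w+A\sum_{j\ne i}\delta_j+O(\|\delta\|^2). \tag{3}$$
Define the closed convex cones
$$C=\{v\in T: v_a\ge0\text{ for }a\in B\setminus S,\ v_a=0\text{ for }a\notin B\},$$
$$C^\circ=\{u\in\mathbb R^R: u_s\ge u_b\text{ for all }s\in S,\ b\in B\}.$$

We first show that
$$v\in C\ \text{ and }\ Av\in C^\circ\quad\Longrightarrow\quad v=0. \tag{4}$$
For small $\varepsilon>0$, the vector $q+\varepsilon v$ is a distribution on $B$, so it is a best reply for agent 1. If she plays it, the others face $\bar w+\varepsilon Av$, which is maximal at every report in $S$. Hence $[q+\varepsilon v,q]$ is an equilibrium, and rigidity gives $v=0$.

Next we perturb the mechanism. If $B\ne S$, fix $b\in B\setminus S$, put $e=e_b$, and pay a bonus $\varepsilon\ge0$ to every agent who reports $b$. If $B=S$, put $e=0$ and allow only $\varepsilon=0$. We claim that there is no sequence $(x^t,\varepsilon_t)\to(q^n,0)$, with all terms different from the limit, such that $x^t$ is an equilibrium under the bonus $\varepsilon_t$.

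Suppose there is one, and write $x^t=q^n+\delta^t$. For large $t$, the support of each $x_i^t$ contains $S$ and is contained in $B$. So $\delta_i^t\in C$, and every report in $S$ is a best reply. Since $\bar w$ is constant on $B$,
$$w_i(x^t)-\bar w+\varepsilon_te\in C^\circ .$$
Divide by $\|\delta^t\|+\varepsilon_t$ and pass to a convergent subsequence. By (3), we obtain $v_1,\dots,v_n\in C$ and $\eta\ge0$, not all zero, with
$$A\sum_{j\ne i}v_j+\eta e\in C^\circ\qquad\text{for all }i.$$
As $-e\in C^\circ$, it follows that $A\sum_{j\ne i}v_j\in C^\circ$. By (4), $\sum_{j\ne i}v_j=0$ for all $i$, so every $v_j$ vanishes. Then $\eta>0$, which means that $B\neq S$ and $e_b\in C^\circ$. But $e_b\notin C^\circ$, and the claim is proved.

Taking $\varepsilon_t=0$ shows that $q^n$ is isolated. If $B\ne S$, the claim also gives a neighborhood of $q^n$ that contains no equilibrium under any small positive bonus. The bonus changes $\Phi$ by $O(\varepsilon)$ uniformly, so the index is $0$ by (I2).

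Finally, let $B=S$. Then $C$ is a linear space of dimension $d=|S|-1$, and $C^\circ$ is its orthogonal complement. Let $P_C$ be the orthogonal projection onto $C$, and let $A_S=P_CA|_C$. By (4), $A_S$ is invertible.

The projection of a vector $u$ onto $\Delta$ has coordinates $\max(u_a-\theta,0)$, where $\theta$ depends continuously on $u$. At $u=q+\bar w$, the numbers $u_a-\theta$ are positive on $S$ and negative elsewhere. Hence $\Phi$ sends a neighborhood of $(q,q)$ into the face of pairs supported on $S$. On that face it is locally the identity plus $W$, with $P_C$ applied to each half of $W$. By (3),
$$I-\Phi'=-\begin{pmatrix}n_1-1&n_2\\ n_1&n_2-1\end{pmatrix}\otimes A_S,\qquad \det(I-\Phi')=(1-n)^d(\det A_S)^2 .$$
By (I3), the index is $(-1)^d$. ∎

*Proof of Theorem 2.* Suppose that all symmetric equilibria are rigid, and that for some split all fixed points of $\Phi$ are symmetric. These fixed points are isolated, hence finite in number. Lemma 1 and (I1) give
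$$N_{\mathrm{odd}}-N_{\mathrm{even}}=1, \tag{5}$$
where $N_{\mathrm{odd}}$ and $N_{\mathrm{even}}$ count the quasi-strict symmetric equilibria with supports of odd and even size.

*Item 1.* A unique equilibrium is fixed by $\Gamma$, so it has the form $q^n$, and it is rigid. By (5), it is quasi-strict and its support $S$ has odd size.

All equilibria of a sufficiently close mechanism are close to $q^n$. By quasi-strictness, each agent has support $S$ in them, so they solve the equations $P_Cw_i(x)=0$ on the corresponding face. For the original mechanism, the derivative of this system at $q^n$ is $v\mapsto(A_S\sum_{j\ne i}v_j)_i$, which is invertible. The implicit function theorem leaves at most one nearby solution, and Nash's theorem [14] provides an equilibrium.

*Item 2.* Suppose all equilibria are completely mixed, and let $[y,q]$ be one with $y\ne q$. Agent 1 is indifferent among all reports when the others play $q$. By transitivity, every agent is then indifferent among all reports at $[q,q]$. The same is true at $[y,q]$. The vectors $w_i$ are affine in the strategy of agent 1, so it remains true at $[y',q]$ for every $y'\in\Delta$ on the line through $q$ and $y$. This line meets the boundary of $\Delta$, a contradiction.

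Hence every equilibrium $[y,q]$ has $y=q$, and (5) applies to the split that separates agent 1. It yields an equilibrium with support of odd size, which cannot be completely mixed.

*Item 3.* If $q^n$ and $[y,q]$ are distinct equilibria, the whole segment between them consists of equilibria. We may therefore assume that all symmetric equilibria are rigid. Since $N_{\mathrm{odd}}=0$, equation (5) fails. So each of the $2^{n-1}-1$ splits carries an equilibrium in which its two camps play different strategies. These equilibria are distinct, and there is also a symmetric one [14]. ∎

The bound in item 3 is tight within a factor of two. In the volunteer's dilemma [15], a volunteer receives $1-c$, where $0<c<1$. An agent who abstains receives $1$ if someone volunteers, and $0$ otherwise. There is exactly one equilibrium for each nonempty set of agents who volunteer with positive probability: a lone member volunteers surely, and each of $k\ge2$ members abstains with probability $c^{1/(k-1)}$. This makes $2^n-1$ equilibria, and the only symmetric one uses both reports.

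### 3.3 Mechanisms with less symmetry

Our constructions superpose a zero-sum game played for large stakes and a second game played for small stakes. The first confines any equilibrium to the vicinity of a subspace, and the second selects the target within it.

Let $\mathbf T=T_1\oplus\dots\oplus T_n$. A linear map $M$ on $\mathbf T$, with blocks $M_{ij}:T_j\to T_i$, is *admissible* if $M_{ii}=0$ and $M_{\gamma(i)\gamma(j)}=M_{ij}$ for all $i,j$ and all $\gamma\in\Gamma$. For $n\ge3$, it defines the payments
$$\Pi_i(r)=\sum_{j\ne i}\pi_{ij}-\frac1{n-2}\sum_{j,k\ne i}\pi_{jk},\qquad \pi_{ij}=\langle e_{r_i},M_{ij}(e_{r_j}-p_j)\rangle. \tag{6}$$
They are $\Gamma$-anonymous and budget-balanced. The second sum does not involve $r_i$, so it has no effect on the incentives of agent $i$.

**Lemma 2.** *Let $n\ge3$, and let $H$ and $D$ be admissible, with $H$ skew-symmetric. Assume that:*

1. *$p+z$ is a completely mixed profile for some $z\in\ker H$.*
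2. *$\langle Dv,v\rangle<0$ for all nonzero $v\in\ker H$.*

*Then the payments (6) with $M=LH+D$ generate $p$ for all sufficiently large $L$. The threshold depends only on $H$, $D$ and $p+z$.*

*Proof.* By (1), a profile $x=p+\delta$ is an equilibrium exactly when $\langle M\delta,y-x\rangle\le0$ for all profiles $y$. Thus $p$ is an equilibrium. Suppose that $x$ is another.

Taking $y=p$ gives $\langle D\delta,\delta\rangle\ge0$, because $\langle H\delta,\delta\rangle=0$. By the second assumption and compactness of the unit sphere, there is $\mu>0$ such that $\|Hv\|\ge\mu\|v\|$ whenever $\langle Dv,v\rangle\ge0$. In particular $H\delta\ne0$.

Choose $\rho>0$ such that $p+z+v$ is a profile for all $v\in\mathbf T$ with $\|v\|\le\rho$, and take $y=p+z+\rho H\delta/\|H\delta\|$. The vector $H\delta$ is orthogonal to both $z$ and $\delta$, and $\|y-x\|\le\sqrt{2n}$. Hence
$$0\ge\langle M\delta,y-x\rangle\ge\big(L\rho\mu-\sqrt{2n}\,\|D\|\big)\|\delta\|,$$
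which is impossible for large $L$. ∎

**Proposition 2.** *Let $\Gamma$ be transitive but not doubly transitive, and let $R$ be a finite set with at least three elements. For every distribution $q$ on $R$, some mechanism of the form (6) with report set $R$ generates $q^n$. If $|R|$ is odd, the same $M$ serves for all $q$.*

*Proof.* Necessarily $n\ge3$. Let $K$ be the $n\times n$ matrix with zeros on the diagonal and ones elsewhere. It multiplies the all-ones vector $\mathbf 1$ by $n-1$, and acts as $-I$ on $\mathbf 1^\perp$.

Let $E$ be the $0/1$ matrix of one orbit of $\Gamma$ on ordered pairs of distinct agents. By transitivity, all its row and column sums equal some $k$. As $\Gamma$ is not doubly transitive, $0<k<n-1$. Put
$$G=(n-1)E-kK .$$
This matrix is $\Gamma$-invariant, has zero diagonal, and satisfies $G\mathbf 1=G^\top\mathbf 1=0$. On $\mathbf 1^\perp$ it equals $(n-1)E+kI$. A rational eigenvalue of an integer matrix is an integer, so $-k/(n-1)$ is not an eigenvalue of $E$. Therefore
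$$\ker G=\ker G^\top=\mathbb R\mathbf 1 .$$

Let $u$ be uniform on $R$, and let $z=(u-q,\dots,u-q)$. Choose an orthonormal basis of $T$ such that $u-q$ is a multiple of the first basis vector. An element of $\mathbf T$ then has $d=|R|-1\ge2$ coordinates, each a vector in $\mathbb R^n$ indexed by the agents. If $d$ is odd, we group the first three coordinates into a triple. All other coordinates are grouped into pairs. We define $H$ and $D$ on each group separately.

On a pair, let
$$H(v,v')=(-G^\top v',\,Gv),\qquad D(v,v')=(-Kv,\,-Kv').$$
The kernel of $H$ consists of the pairs of constant vectors, on which $D=-(n-1)I$.

On the triple, let
$$H(v,v',v'')=(-G^\top v'',\,-Kv'',\,Gv+Kv'),\qquad D(v,v',v'')=(-Kv,\,\lambda Kv',\,0).$$
Since $K$ is invertible and $Gv\perp\mathbf 1$, the kernel of $H$ consists of the triples $(v,Gv,0)$. Write $v=v_\parallel+v_\perp$, with $v_\parallel$ constant and $v_\perp\perp\mathbf 1$. The quadratic form of $D$ at such a triple is
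$$-(n-1)\|v_\parallel\|^2+\|v_\perp\|^2-\lambda\|Gv_\perp\|^2 .$$
For a large enough constant $\lambda$, this is negative for all $v\ne0$.

Both maps are admissible and $H$ is skew-symmetric. The first coordinate of $z$ is a constant vector and the others vanish, so $z\in\ker H$. As $q^n+z=u^n$, Lemma 2 applies.

If $|R|$ is odd there are only pairs, so $z\in\ker H$ for every choice of basis. Then $H$, $D$ and $L$ can be fixed independently of $q$. ∎

In particular, for these groups an even support of size at least four needs no spare report, and one spare report suffices for a coin.

### 3.4 Interpretation

Near a symmetric equilibrium of an anonymous mechanism, each agent reacts, to first order, only to the total displacement of the others. If everyone moves by $v$, she faces the change $(n-1)Av$. If she moves by $v$ while the population total stays fixed, she faces $-Av$. For a unique equilibrium, these two responses must have the same orientation. This is possible only in even dimension, and the distributions on $m$ answers form a space of dimension $m-1$. Once there are two kinds of ordered pairs of agents, the matrix $G$ lets the designer act on disagreements without acting on common movements.

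The size of the group is not what matters. For prime $n$, the $n(n-1)$ affine permutations of $\mathbb Z/n\mathbb Z$ already forbid a coin. For even $n\ge4$, the $2((n/2)!)^2$ symmetries of two interchangeable teams allow one.

Finiteness cannot be dropped, as the polynomial games of Gale and Gross [16] suggest. Let reports range over $[-2,2]$, put $\psi(a)=a^2-1$, and replace the bracket in (2) by
$$\psi(r_j)^2-\psi(r_i)^2+r_i\psi(r_j)-r_j\psi(r_i).$$
A fair coin on $\{-1,1\}$ earns $\psi(r_j)^2$ against $r_j$. By budget-balance, all equilibrium payoffs are zero and all equilibrium reports lie in $\{-1,1\}$. If the others' average report has mean $\nu$, reporting $a$ earns $-\psi(a)^2-\nu\psi(a)$, which forces $\nu=0$. As this holds for every agent, all of them toss fair coins.

## 4 Mechanisms for surveys on a finite scale

Opinions now lie in $\{1,\dots,m\}$, with $m\ge2$. We assume that the population distribution $q$ is common knowledge among the agents and unknown to the surveyor. As in [1], payments may depend on the opinions of finitely many trusted individuals. These are independent draws from $q$ that the agents do not observe.

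An agent's own opinion is a further independent draw. It does not enter the payments, so it acts only as a private randomizing device. The equilibrium distributions of reports are therefore the equilibria of the mechanism obtained by averaging over the trusted opinions. We call a survey mechanism *strongly accurate at $q$* if this averaged mechanism generates $q^n$. Truthful reporting is then an equilibrium, and every equilibrium delivers $n$ independent draws from $q$.

**Theorem 3.** *In this setting, the following hold.*

1. *If $m$ is odd, there is an anonymous, budget-balanced survey mechanism, with one trusted individual and report set $\{1,\dots,m\}$, that is strongly accurate at every $q$ of full support.*
2. *If $\Gamma$ is doubly transitive, no $\Gamma$-anonymous survey mechanism with finitely many reports is strongly accurate at any $q$ whose support has even size, however many individuals are trusted. If moreover $m$ is even and the report set is $\{1,\dots,m\}$, then for every $q$ there is an equilibrium in which some agent never gives one of the answers.*
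3. *If $\Gamma$ is transitive but not doubly transitive, there is a $\Gamma$-anonymous, budget-balanced survey mechanism with one trusted individual that is strongly accurate at every $q$. Its report set is $\{1,\dots,m\}$ if $m$ is odd, and has one more element if $m$ is even.*

*Proof.* Let $\tau$ be a trusted opinion. For item 1, pay
$$\Pi_i=\frac1{n-1}\sum_{j\ne i}\big[\operatorname{sgn}(r_j-r_i)+\operatorname{sgn}(r_i-\tau)+\operatorname{sgn}(\tau-r_j)\big].$$
These payments are anonymous and sum to zero. Since $\mathbb E[\operatorname{sgn}(a-\tau)]=2F^\circ(a)-1$, their average over $\tau$ is (2), and Proposition 1 applies.

For item 2, averaging preserves $\Gamma$-anonymity, so we may apply items 1 and 2 of Theorem 2.

For item 3, the stated report set has odd size, at least three. Take the map $M$ of Proposition 2, which does not depend on $q$, and replace each $p_j$ in (6) by $e_\tau$. The payments are $\Gamma$-anonymous and budget-balanced for every $\tau$. They are affine in $e_\tau$, so their average is (6) with target $q^n$. ∎

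Thus a surveyor with a six-point scale and at least three respondents can assign them known seats around a table, add a seventh box that nobody will tick, and use payments invariant under rotations. She may instead keep full anonymity by printing one answer twice and merging the two boxes afterwards. If a trusted opinion equal to that answer is sent to either box with probability one half, item 1 applies to every $q$ of full support. This is consistent with Theorem 2, which counts the reports used before any merging.

## 5 Conclusion

With finitely many reports, an anonymous random generator exists exactly for supports of odd size. The restriction holds for any number of agents and does not come from budget-balance. It comes from treating all ordered pairs of agents alike, and it disappears under every group of symmetries that does not do so.

Several questions remain open. We have not determined for which transitive groups a coin can be generated without a spare report. We do not know whether the bound $2^{n-1}$ in Theorem 2 can be raised to $2^n-1$. Finally, our positive results on surveys assume that the agents know the population distribution. The negative result applies to any mechanism meant to work under all knowledge structures, but we have not analyzed our constructions when the agents are themselves uncertain about the population.

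## Proof of Theorem 1 for intransitive groups

*Two agents.* Here $\Gamma$ is trivial and the result is classical [2]. We recall the argument. If the supports have equal size, identify them, allow no spare reports, and let $\Pi_1=-\Pi_2=\langle e_{r_1}-p_1,e_{r_2}-p_2\rangle$. As in Proposition 1, each $p_i$ is a best reply at any equilibrium $x$. So each $x_j-p_j$ is a constant vector, and hence zero.

Conversely, a unique equilibrium of a finite two-player game is quasi-strict [6]. Suppose its supports have sizes $m_1>m_2$. Keeping agent 2 indifferent on her support imposes $m_2-1$ linear conditions on the $m_1-1$ dimensions in which agent 1 can move within her own support. A small nonzero move satisfying them gives a second equilibrium, a contradiction.

*Three or more agents.* Let $O_1,\dots,O_s$ be the orbits of $\Gamma$, with $s\ge2$ and $O_1$ the largest. Give each orbit a report set that contains the support of its target and has at least two elements. We construct maps $H$ and $D$ as in Lemma 2.

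Let $V_\alpha\subset\mathbf T$ consist of the vectors that are the same for all agents of $O_\alpha$ and vanish for all other agents. Let $V=\bigoplus_\alpha V_\alpha$. Its orthogonal complement $V^\perp$ consists of the vectors that sum to zero over each orbit. Put $V'=V_1$ if $|O_1|\ge2$, and $V'=V_1\oplus V_2$ otherwise. Let $V''$ be the sum of the remaining $V_\alpha$. It is nonzero, since $s\ge2$ in the first case and $s=n\ge3$ in the second.

Adding a spare report to the orbit $O_\alpha$ raises $\dim V_\alpha$ by one, so we may arrange that $\dim V'=\dim V''+1$. Now choose $z\in V$ such that $p+z$ is completely mixed and $z_i\ne0$ for every agent $i$. Write $z=z'+z''$, with $z'\in V'$ and $z''\in V''$.

Choose a skew-symmetric map $P$ on $V'$ with $Pz'\ne0$. This is possible because $\dim V'\ge2$. When $V'=V_1\oplus V_2$, we take specifically $Pv=\langle \zeta_2,v\rangle \zeta_1-\langle \zeta_1,v\rangle \zeta_2$, where $\zeta_\alpha$ is the component of $z$ in $V_\alpha$. Since $Pz'\perp z'$, there is a linear isomorphism $\Lambda$ from $V''$ onto the orthogonal complement of $z'$ in $V'$ such that $\Lambda z''=Pz'$. Define on $V=V'\oplus V''$
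$$H_0(v',v'')=(Pv'-\Lambda v'',\ \Lambda^\top v').$$
This map is skew-symmetric. If it vanishes at $(v',v'')$, the second component gives $v'=cz'$ for some $c$, and the first then gives $v''=cz''$. So its kernel is $\mathbb Rz$.

Extend $H_0$ by zero on $V^\perp$. Its block $(i,j)$ then depends only on the orbits of $i$ and $j$. By construction, its block $(i,i)$ vanishes when $i$ is alone in her orbit. Within each orbit of size $k\ge2$, set the diagonal blocks to zero and multiply the other blocks by $k/(k-1)$. The resulting map $H$ is admissible and skew-symmetric, and it agrees with $H_0$ on $V$. It therefore preserves both $V$ and $V^\perp$. Hence $z\in\ker H$, and every element of $\ker H$ has the form $cz+h$ with $h\in V^\perp$.

Let $D_0$ have the identity as its block $(i,j)$ when $i$ and $j$ are distinct agents of the same orbit, and zero blocks elsewhere. It preserves $V$ and equals $-I$ on $V^\perp$. Put
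$$Dv=D_0v-\kappa\langle z'',v\rangle z'.$$
This map is admissible, because $z'$ and $z''$ are constant on orbits and involve disjoint sets of agents. For $v=cz+h$,
$$\langle Dv,v\rangle=c^2\big(\langle D_0z,z\rangle-\kappa\|z'\|^2\|z''\|^2\big)-\|h\|^2 .$$
For large $\kappa$ this is negative unless $v=0$. Lemma 2 now gives a budget-balanced, $\Gamma$-anonymous mechanism that generates $p$. ∎
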